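# The Price of Arbitrary Precision in WISH and SWITCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms WISH and SWITCH approximate the weight of a boolean formula within a constant factor. Each run adds random XOR constraints one at a time and observes which weights survive. De Colnet and Meel used 3-wise independence to lower the factor to 8, and left open how to adapt WISH to arbitrary precision. We study how many runs an $(\varepsilon,\delta)$-approximation takes when the estimate may be any function of the largest surviving weights. Our bounds are for small $\varepsilon$, and the lower bounds need sufficiently many variables.

For XOR constraints the answer is $\varepsilon^{-2}\,2^{\sqrt{2\log(1/\varepsilon)}}\log(1/\delta)$, up to a factor polylogarithmic in $1/\varepsilon$. So the usual queries reach any precision, but no estimator attains the Monte Carlo rate $\varepsilon^{-2}$ from them. We also determine what independence alone guarantees. If constraints are drawn independently from $t$-wise independent distributions, which may differ from one constraint to the next, the worst-case number of runs is $\Theta(\varepsilon^{-c}\log(1/\delta))$. Here $c=3$ for $t=2$, $c=5/2$ for $t=3$, and $c=2$ for every $t\ge4$.

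## 1 Introduction

Discrete integration asks for the total weight $\rho(F)$ of the satisfying assignments of a formula $F$. Exact computation is #P-hard. The algorithm WISH of Ermon et al. [9] obtains a constant factor approximation by maximizing the weight under random XOR constraints. De Colnet and Meel [6] gave a dual algorithm, SWITCH, and sharpened the analysis of WISH using 3-wise independence. They observed that their estimates cannot beat a factor of 2, and left open how to adapt WISH to finer precision, given that each constraint halves the space.

There are three known routes to a factor $1+\varepsilon$. One can query about $1/\varepsilon$ copies of $F$ at once [9]. One can enumerate many solutions in a cell [4]. Or one can keep the queries unchanged and estimate the probability that a cell is empty. The third route gives the rate $\varepsilon^{-2}$ under fully random hashing, as in the sketches descended from Flajolet and Martin [10,15], and under $O(\log(1/\varepsilon))$-wise independent hashing [2]. Ge et al. [11] take it with XOR constraints, under the explicit, unproved assumption that cells are empty about as often as for fully random hashing.

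Our main contribution is to settle the cost of this third route. The table gives the number of runs, omitting a factor $\log(1/\delta)$.

| Constraints, drawn independently | Runs |
|---|---|
| pairwise independent, worst case | $\Theta(\varepsilon^{-3})$ |
| 3-wise independent, worst case | $\Theta(\varepsilon^{-5/2})$ |
| XOR | $\varepsilon^{-2}2^{\sqrt{2\log(1/\varepsilon)}}$, up to $\log^{O(1)}(1/\varepsilon)$ |
| $t$-wise independent, $t\ge4$, worst case | $\Theta(\varepsilon^{-2})$ |

The upper bounds hold for all weight functions and do not depend on the number of variables. The lower bounds hold already for unit weights, once the number of variables is large enough in terms of $\varepsilon$. They apply to every estimator that uses only the optimal values found in the runs. They do not apply to algorithms that enumerate solutions, visit several cells of one hash function, or combine copies of $F$.

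The XOR lower bound shows that no choice of estimator yields the rate predicted by the assumption of [11]. We prove it by constructing two sets, of sizes differing by a factor $1+\Theta(\varepsilon)$, that survive random XOR constraints with almost equal probabilities over a long range of depths.

A second contribution is to measure the value of 3-wise independence. It saves a factor $\varepsilon^{-1/2}$ over pairwise independence. One further degree gives the Monte Carlo rate, because concatenated 4-wise independent constraints behave almost like a fully random hash function on every large set.

Earlier lower bounds for these algorithms and their relatives concern the dependence on the number of variables [3,8]. The closest results on precision concern min-wise hashing. There, constant independence can leave a constant bias [13], and affine hashing has logarithmic bias [5]. Those results bound the error of one fixed statistic, whereas ours must exclude every way of correcting it. Errors that shrink with the size of the set are known for simple tabulation [14], and a threshold at 4-wise independence is known for random matrices built from codes [20]. We borrow Whitney's broken circuit expansion [7,18], Richardson extrapolation, the combinatorial sieve [12], and the idea of pairing a polynomial estimator with a moment-matching lower bound, as in [19].

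Section 2 fixes notation, and Section 3 reduces both directions to questions about set sizes. Section 4 treats XOR constraints and Section 5 treats bounded independence. Section 6 concludes.

## 2 Preliminaries and Notations

Logarithms are in base 2, and "power of two" includes negative powers. We assume that $\varepsilon$ is below a small absolute constant and that $\delta\le1/5$. An $(\varepsilon,\delta)$-approximation is within a factor $1+\varepsilon$ of $\rho(F)$ with probability at least $1-\delta$.

**Weights and tails.** Let $F$ have $n$ variables. Put $w(\sigma)=\rho(\sigma)\ge0$ if $\sigma\models F$, and $w(\sigma)=0$ otherwise. With $S_u=\{\sigma:w(\sigma)\ge u\}$,
$$\rho(F)=\int_0^{w_{\max}}|S_u|\,du .$$

**Schemes.** A *constraint* is a function $f:\{0,1\}^n\to\{0,1\}$, and $\sigma$ *survives* it if $f(\sigma)=0$. A *scheme* is a sequence $\mathcal D_1,\mathcal D_2,\dots$ of distributions on constraints. It is *$t$-wise independent* if, under each $\mathcal D_i$, the values at any $t$ distinct points are independent uniform bits. In the *XOR scheme*, every $\mathcal D_i$ is uniform on the affine functions over $\mathbb F_2$.

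**Runs and estimators.** A *run* draws $f_i\sim\mathcal D_i$ independently. For $k=0,1,\dots$ it records the largest weight $m_k$ that survives $f_1,\dots,f_k$, until $m_k=0$. An *estimator* is any function, possibly randomized, of the records of independent runs. It may depend on $n,\varepsilon,\delta$ and the scheme.

A run is the inner loop of WISH without rounding, and makes at most $n+O(1)$ optimization queries in expectation. For $p$-bit weights, one may round weights to powers of $1+\varepsilon$ and answer each query with $O(\log(p/\varepsilon))$ calls to the NP oracle of [6].

**Depth and load.** The *depth* of a nonempty set $S$ in a run is the largest $k$ such that some point of $S$ survives $f_1,\dots,f_k$. The depth of $S_u$ is $\max\{k:m_k\ge u\}$, so a record also determines the numbers computed by SWITCH.

For $|S|=N$, write $\theta=2^{-k}$ and call $\mu_k=N\theta$ the *load*. Let $\pi_k$ be the probability that the depth is at least $k$. In a $t$-wise independent scheme, the events that individual points survive are $t$-wise independent. For $t\ge2$, the inequalities of Bonferroni and Chebyshev give
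$$\mu_k-\mu_k^2/2\le\pi_k\le\mu_k,\qquad 1-\pi_k\le1/\mu_k. \tag{1}$$

## 3 A Framework for Arbitrary Precision

All schemes in this section are pairwise independent.

### 3.1 From discrete integration to set sizes

**Lemma 1.** *Suppose a function $\Phi$ of the depths of $S$ in $T$ runs satisfies $\mathbb E\,|\Phi-|S||\le\varepsilon|S|/8$ for every nonempty $S$. Then $O(T\log(1/\delta))$ runs give an $(\varepsilon,\delta)$-approximation of $\rho(F)$.*

*Proof.* Apply $\Phi$ to the depths of $S_u$ and integrate over $0<u\le m_0=w_{\max}$. The integrand is a step function determined by the records. The integral has expected absolute error at most $\varepsilon\rho(F)/8$, so its error exceeds $\varepsilon\rho(F)/2$ with probability at most $1/4$. Take the median of $O(\log(1/\delta))$ independent copies. ∎

An expected error of $O(\varepsilon)|S|$ will be enough, since we can rescale $\varepsilon$.

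Each of our functions $\Phi$ uses $2T$ runs, with $T\ge5$ odd. The first $T$ runs locate a level with a prescribed load $a\le1$, where $a$ is a power of two. If $L^*$ is their median depth, put $\kappa=L^*+5+\log(1/a)$.

**Lemma 2.** *Let $\mathcal G$ be the event $a/1024\le\mu_\kappa\le a$. Then $\mathbb E[(N+2^\kappa)\mathbf 1_{\neg\mathcal G}]=O(2^{-T}N/a)$.*

*Proof.* Put $Y=2^{L^*}/N$. Then $2^\kappa=32YN/a$, and $\mathcal G$ is the event $1/32\le Y\le32$. An event of probability $q$ occurs in at least half of $T$ runs with probability at most $(4q)^{T/2}$. Hence (1) gives $\Pr[Y<1/32]\le2^{-T}$ and $\Pr[Y\ge2^j]\le(4/2^j)^{T/2}$ for $j\ge5$. Sum over $j$. ∎

From the other $T$ runs we compute the fraction $\widehat\pi_k$ with depth at least $k$. By (1),
$$\mathbb E|\widehat\pi_k-\pi_k|\le\sqrt{\mu_k/T}. \tag{2}$$

### 3.2 From lower bounds to pairs of sets

For all lower bounds, put $\eta=8\varepsilon$ and let $K$ be the least power of two with $K\ge4\ln(1/\eta)$. Fix a scale $M=2^m\ge K$. Given sets $S,S'$ and a power of two $z\le K$, let $G(z)$ and $G'(z)$ be the probabilities that no point of $S$, respectively $S'$, survives $m-\log z$ constraints.

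**Lemma 3.** *Let $a\in[\eta,1/4]$ be a power of two, $|S|=2M$ and $|S'|=2M+\lceil\eta M\rceil$. Suppose that $G(K)\le\eta^4$ and that, for powers of two $z$,*
$$|G(z)-G'(z)|\le\begin{cases}\eta^4&\text{if }a\le z\le K,\\ 4\eta z&\text{if }\eta^4\le z<a.\end{cases}$$
*Then an estimator that gives $(\varepsilon,\delta)$-approximations needs $\Omega(\varepsilon^{-2}a^{-1}\log(1/\delta))$ runs.*

*Proof.* Consider formulas with witness sets $S$ and $S'$ and unit weights. A record is then equivalent to a depth. Since $|S'|>(1+\varepsilon)^2|S|$, the estimator distinguishes the two formulas with error at most $\delta$ on each.

Index depth $k$ by $z=M2^{-k}$. For $z\le K$ its probability under $S$ is $q_z=G(z/2)-G(z)$; define $q'_z$ likewise. We bound $h=\sum_z(\sqrt{q_z}-\sqrt{q'_z})^2$ in three ranges.

- The depths with $z>K$ or $z<2\eta^4$ have total probability $O(\eta^4)$ for both sets.
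- Each $z\in(a,K]$ contributes at most $|q_z-q'_z|\le2\eta^4$.
- For $2\eta^4\le z\le a$, (1) gives $q_z\ge z/2$. Such a $z$ contributes at most $(q_z-q'_z)^2/q_z=O(\eta^2z)$.

Thus $h=O(\eta^2a+\eta^4\log(1/\eta))=O(\eta^2a)$. By Le Cam's inequality [17], the two error probabilities of any test on $T$ samples sum to at least $\frac12(1-h/2)^{2T}$. Hence $4\delta\ge(1-h/2)^{2T}$. ∎

An algorithm that draws fresh constraints for every query, choosing their number adaptively, can be simulated with one run per query. Our lower bounds therefore also bound its number of queries.

## 4 XOR Constraints

The *rank* $\operatorname{rk}A$ of $A\subseteq\mathbb F_2^n$ is the size of a largest affinely independent subset. All points of $A$ survive $k$ XOR constraints with probability $\theta^{\operatorname{rk}A}$. Inclusion-exclusion gives
$$1-\pi_k=\sum_{A\subseteq S}(-1)^{|A|}\theta^{\operatorname{rk}A}. \tag{3}$$

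We use the following form of Whitney's expansion. Order a set $W\subseteq\mathbb F_2^n$. For an affinely independent $B\subseteq W$, let $X(B)$ consist of the points $x\in W\setminus B$ that lie in the affine span of the elements of $B$ preceding $x$.

**Lemma 4.** *For $0\le\alpha\le1$, with the convention $0^0=1$,*
$$\sum_{A\subseteq W}(-\alpha)^{|A|}\theta^{\operatorname{rk}A}=\sum_{B\subseteq W\text{ independent}}(-\alpha\theta)^{|B|}(1-\alpha)^{|X(B)|}.$$
*The identity also holds when both sums are restricted to sets with a given span.*

*Proof.* Scan $A$ in order, keeping each point that lies outside the span of those already kept. The result is $B$ exactly when $B\subseteq A\subseteq B\cup X(B)$. Sum over these $A$ for each $B$. ∎

### 4.1 Discrete integration by extrapolation

Taking $W=S$ and $\alpha=1$ in Lemma 4 shows that
$$\frac{2^k\pi_k}{N}=1+\sum_{d\ge1}a_d\,\mu_k^d,\qquad|a_d|\le\frac1{(d+1)!}, \tag{4}$$
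where the $a_d$ depend on $S$ but not on $k$. Combining consecutive levels cancels the leading terms.

**Algorithm 1** (the function $\Phi$ for XOR constraints)

1. Set $D=\lceil\sqrt{2\log(1/\varepsilon)}\rceil$, and let $T$ be the least odd integer with $T\ge2^D/\varepsilon^2$.
2. Compute $\kappa$ from $T$ runs, with $a=1$.
3. Expand $c(x)=\prod_{i=1}^D\frac{x-2^{-i}}{1-2^{-i}}$ as $\sum_{j=0}^Dc_jx^j$.
4. From $T$ further runs, return $\Phi=\sum_jc_j2^{\kappa+j}\widehat\pi_{\kappa+j}$.

**Theorem 1.** *With XOR constraints, $O\big(\varepsilon^{-2}2^{\sqrt{2\log(1/\varepsilon)}}\log(1/\delta)\big)$ runs give an $(\varepsilon,\delta)$-approximation of $\rho(F)$, for every $F$ and $\rho$.*

*Proof.* We have $\sum|c_j|\le\prod_i\frac{1+2^{-i}}{1-2^{-i}}<9$. So $|\Phi|\le9\cdot2^{\kappa+D}$, and by Lemma 2 the complement of $\mathcal G$ contributes $O(\varepsilon N)$ to $\mathbb E|\Phi-N|$.

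Fix a value of $\kappa$ for which $\mathcal G$ holds. By (4),
$$\mathbb E\Phi/N=1+\sum_{d\ge1}a_d\,\mu_\kappa^d\,c(2^{-d}).$$
The terms with $d\le D$ vanish. For $d>D$ we have $|c(2^{-d})|\le4\cdot2^{-D(D+1)/2}\le4\varepsilon$. The bias is therefore $O(\varepsilon N)$. By (2),
$$\mathbb E|\Phi-\mathbb E\Phi|\le N\sum_j\frac{|c_j|}{\sqrt{\mu_{\kappa+j}T}}=O\big(N\sqrt{2^D/T}\big)=O(\varepsilon N).$$
Lemma 1 concludes. ∎

### 4.2 Random subsets of affine spaces

To show that the factor $2^D$ is needed, we must control many coefficients in (4) at once. Our building blocks are random subsets of affine spaces. For a power series $f=\sum f_dx^d$, write $\|f\|_R=\sum|f_d|R^d$. This norm is submultiplicative.

**Lemma 5.** *There are power series $\psi_\alpha$, for $0\le\alpha\le1$, and $\varphi=\sum_{d\ge4}\varphi_dx^d$ with the following properties.*

*(a) Fix $\alpha>0$ and $0<x\le1/2$. Let $S$ contain each point of an affine space $V$ independently with probability $\alpha$. Let $|V|$ and $k$ grow with $\alpha|V|2^{-k}=x$. Then $1-\pi_k$ converges, in probability over $S$, to $\exp(-x+\psi_\alpha(x))$.*

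*(b) The series $\psi_\alpha-2\psi_{\alpha/2}$ is divisible by $x^4$, and $\|\psi_\alpha-2\psi_{\alpha/2}-\frac{\alpha^2}2\varphi\|_{1/2}=O(\alpha^3)$.*

*(c) $|\varphi_d|=\Theta(3^d/(d+2)!)$ for $d\ge4$.*

*Proof.* Let $W$ be an affine space of rank $d$, and let $B_d$ be its number of unordered affine bases. Let $b_d(\alpha)$ be the average of $(1-\alpha)^{|X(B)|}$ over these bases, with $b_0=1$. By Lemma 4,
$$\sum_{A\text{ spans }W}(-\alpha)^{|A|}=(-\alpha)^dB_d\,b_d(\alpha), \tag{5}$$
so $b_d$ does not depend on the order. Put $H_\alpha(x)=\sum_d(-x)^db_d(\alpha)/d!$.

*Convergence.* By (3) and Lemma 4, the mean of $1-\pi_k$ over $S$ is $\sum_dn_d(-\alpha\theta)^db_d(\alpha)$, where $n_d$ counts the independent $d$-subsets of $V$. The number $n_d$ is at most $|V|^d/d!$ and is asymptotic to it. So the mean tends to $H_\alpha(x)$ by dominated convergence.

Adding or removing one point of $S$ changes $\pi_k$ by at most $\theta$. By the Efron–Stein inequality, the variance is at most $|V|\theta^2$, which tends to $0$.

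Since $\|H_\alpha-1\|_{1/2}\le e^{1/2}-1<1$, the series $\psi_\alpha=x+\ln H_\alpha$ is well defined and has finite norm. This proves (a).

*Smoothness.* Since $|X(B)|\le2^d$, the derivatives of $b_d$ of order at most 4 are bounded by $16^d$ on $[0,1]$. Hence $\alpha\mapsto H_\alpha$ is three times continuously differentiable in the norm $\|\cdot\|_{1/2}$, and so is $\alpha\mapsto\psi_\alpha$. Also $\psi_0=0$. Taylor's theorem gives
$$\psi_\alpha=\alpha\chi+\alpha^2\varphi+O(\alpha^3)$$
for some series $\chi$ and $\varphi$. This yields the estimate in (b).

*Coefficients.* The affine dependencies among $j=d+s$ distinct labelled points spanning $W$ form a binary linear code of length $j$ and dimension $s$. All its words have even weight, and none has weight 2. Call such codes *admissible*, and let $m_{j,s}$ be their number.

Every admissible code arises from exactly one orbit of spanning tuples under the affine group of $W$. This group acts freely and has order $d!\,B_d$. So $W$ has $m_{j,s}\,d!\,B_d/j!$ spanning $j$-subsets, and (5) becomes
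$$H_\alpha(x)=\sum_{j,s}(-1)^j\,m_{j,s}\,\alpha^sx^{j-s}/j!.$$

A code splits uniquely into indecomposable codes on disjoint sets of coordinates, and it is admissible exactly when all its parts are. By the exponential formula [16], $\ln H_\alpha$ is the same sum taken over indecomposable admissible codes only.

The only such code with $s=0$ contributes $-x$. A space of rank at most 2 has no dependencies, and a space of rank 3 has only one. So the only term of $\psi_\alpha$ of degree below 4 is a multiple of $\alpha x^3$. This completes (b), and shows that $\varphi$ starts in degree 4.

It remains to count indecomposable admissible codes of dimension 2 and length $j=d+2$. They correspond to partitions of the coordinates into three nonempty parts, the nonzero words being the unions of two parts. Admissibility means that the three sizes have equal parity and that no two of them equal 1.

Such a partition exists for every $d\ge4$: use sizes $(2,2,d-2)$ or $(1,3,d-2)$, according to the parity of $d$. A random 3-colouring of the coordinates has three equal parities with probability $\frac14+\frac34(-\frac13)^j$. It has a class of size at most 1 with probability $o(1)$. The count is therefore $\Theta(3^j)$, which proves (c). ∎

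### 4.3 Two sets that XOR constraints confuse

**Parameters.** For a large absolute constant $C_1$, chosen below, put
$$D=\Big\lfloor\sqrt{2\log(1/\eta)}-C_1\log\log(1/\eta)\Big\rfloor,\quad a=2^{-D},\quad R=8K,\quad\beta=D^{-6}.$$
Then $\log(1/\eta)=(1+o(1))D^2/2$ and $R=O(D^2)$. Let $z_1,\dots,z_I$ be the powers of two in $[a,K]$, so that $I=D+O(\log D)$. Put
$$Q(z)=z^{D+1}\prod_i(z-z_i),\qquad J=\deg Q\le3D.$$
In this subsection, $\|\cdot\|$ means $\|\cdot\|_R$. For small enough $\varepsilon$, the hidden constants do not depend on $C_1$.

**Gadgets.** Let $0<y\le\beta$, and let $h\ge0$ be an integer. A *$(y,h)$-block* is a random subset of density $\alpha=y2^{-h}$ in an affine space of size $2^hM$. Let $M\to\infty$. The size of the block divided by $M$ tends to $y$. By Lemma 5(a), for each power of two $z\le K$, its probability of having no survivor after $m-\log z$ constraints tends to $\exp(-yz+\psi_\alpha(yz))$.

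A *gadget* puts one $(y,h)$-block in one of the sets $S,S'$ and two $(y,h+1)$-blocks in the other. Its *effect* is the sum of the series $\psi$ that it gives to $S'$, minus the sum that it gives to $S$. Since $yR\le1/2$, Lemma 5(b) shows that the effect is divisible by $z^4$ and equals
$$\pm\tfrac12\alpha^2\varphi(yz)+O(\alpha^3) \tag{6}$$
in norm, with a sign of our choice.

We first record that division with remainder does not increase the norm.

**Lemma 6.** *Let $U$ be a monic polynomial whose roots are nonnegative reals with sum at most $r/4$, where $r>0$. If $\|f\|_r<\infty$, put $\operatorname{rem}f=\sum_df_d\,(x^d\bmod U)$. Then $\|\operatorname{rem}f\|_r\le\|f\|_r$, and $f-\operatorname{rem}f$ vanishes at the roots of $U$, with multiplicity.*

*Proof.* Write $U=x^e-q(x)$ with $e=\deg U$. Then $\|q\|_r\le r^e(\exp(1/4)-1)\le r^e$. For $d\ge e$, replacing $x^d$ by $x^{d-e}q$ lowers the degree and does not increase the norm. By induction, $\|x^d\bmod U\|_r\le r^d$. Both claims follow by summing over $d$, since convergence in norm implies convergence of all derivatives inside the disc of radius $r$. ∎

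The next lemma says that few gadgets can imitate any small polynomial.

**Lemma 7.** *There is $\Lambda=D^{\Theta(D)}$ with the following property. For every polynomial $g=\sum_{d=4}^{J-1}g_dz^d$ with $\|g\|\le\Lambda^{-4}$, some collection of at most $3JD^2$ gadgets has total effect $\Delta$ with $\|\Delta-g\|\le\|g\|/2$.*

*Proof.* Put $y_l=\beta l/J$ for $1\le l\le J$. Let $\lambda_1,\dots,\lambda_J$ solve the Vandermonde system
$$\sum_l\lambda_ly_l^e=\begin{cases}0&\text{if }0\le e<4,\\ g_e/\varphi_e&\text{if }4\le e<J.\end{cases}$$
The absolute values of the coefficients of each Lagrange polynomial for these nodes sum to at most $(2J/\beta)^J$. By Lemma 5(c), $|g_e/\varphi_e|=O((J+2)!\,\|g\|)$. Hence $|\lambda_l|\le\Lambda\|g\|$ for a suitable $\Lambda=D^{\Theta(D)}$.

The series $\sum_l\lambda_l\varphi(y_lz)$ agrees with $g$ in degrees below $J$. For $d\ge J$, apply Lemma 6 to the monomial $y^d$, with $U=\prod_l(y-y_l)$ and $r=4J\beta$. The coefficient of $y^e$ in $y^d\bmod U$ is at most $(4J\beta)^{d-e}$ in absolute value, so
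$$\Big|\sum_l\lambda_ly_l^d\Big|\le\sum_{e=4}^{J-1}\Big|\frac{g_e}{\varphi_e}\Big|(4J\beta)^{d-e}.$$
Lemma 5(c) gives $|\varphi_d/\varphi_e|=O(3^{d-e})$. Since $J\beta R=O(D^{-3})$, we obtain
$$\Big\|\sum_l\lambda_l\varphi(y_lz)-g\Big\|\le O(1)\,\|g\|\sum_{i\ge1}(12J\beta R)^i\le\|g\|/4 .$$

We now realize each nonzero term by gadgets. We have $|\lambda_l|\le\Lambda^{-3}<y_l^2/2$, so we can write $|\lambda_l|=\frac12y_l^2\sum_{h\ge1}n_h4^{-h}$ with digits $n_h\in\{0,1,2,3\}$. Keep $D^2$ digits, starting from the first nonzero one. For each kept digit, use $n_h$ gadgets with parameters $(y_l,h)$ and the sign of $\lambda_l$.

By (6), their total effect is within $O(|\lambda_l|^{3/2}+4^{-D^2}|\lambda_l|)$ of $\lambda_l\varphi(y_lz)$. Summed over $l$, these errors are at most
$$O(J)\big(\Lambda^{3/2}\|g\|^{1/2}+4^{-D^2}\Lambda\big)\|g\|\le\|g\|/4.\qquad∎$$

**Theorem 2.** *There is an absolute constant $C$ such that, if $n$ is large enough in terms of $\varepsilon$, every estimator that gives $(\varepsilon,\delta)$-approximations from XOR constraints needs*
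$$\Omega\left(\frac{2^{\sqrt{2\log(1/\varepsilon)}}}{\varepsilon^2\log^C(1/\varepsilon)}\log\frac1\delta\right)$$
*runs. This holds even for unit weights.*

*Proof.* The extra $\eta M$ points of $S'$ will multiply its probability of having no survivor by about $e^{-\eta z}$. We use gadgets to cancel this factor at every $z_i$.

*The target.* Let $B(z)=\prod_i(1-z/z_i)$, and expand $1/B(z)=1+\gamma_1z+\gamma_2z^2+\cdots$. All coefficients are nonnegative, and $\gamma_1,\gamma_2=O(4^D)$. Define
$$P(z)=\eta z\big(1-(1+\gamma_1z+\gamma_2z^2)B(z)\big).$$
This polynomial is divisible by $z^4$ and has degree $I+3<J$. It satisfies
$$P(z_i)=\eta z_i\ \text{ for all }i,\qquad 0\le P(z)\le\eta z\ \text{ for }0\le z<a. \tag{7}$$

The ratios $R/z_i$ are $2^3,\dots,2^{I+2}$, so $\|B\|\le2^{I^2/2+O(I)}$. Therefore
$$\|P\|\le\eta\,2^{D^2/2+O(D\log D)}.$$
Our choice of $D$ gives $\log(1/\eta)-D^2/2\ge C_1D\log D$. For $C_1$ large enough, it follows that $\|P\|\le\Lambda^{-4}$.

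*The iteration.* Take remainders modulo $Q$, whose roots sum to at most $2K=R/4$. Start with $g^{(0)}=P$. Given $g^{(i)}$, let $\Delta_i$ be the effect provided by Lemma 7, and put
$$g^{(i+1)}=\operatorname{rem}(g^{(i)}-\Delta_i).$$
By Lemma 6, $g^{(i+1)}$ is again divisible by $z^4$, and $\|g^{(i+1)}\|\le\|g^{(i)}\|/2$.

Stop after $4D^2$ steps, with final remainder $g$ and total effect $\Psi=\sum_i\Delta_i$. Then
$$\|g\|\le2^{-4D^2},\qquad\|\Psi\|\le3\|P\|,\qquad g=\operatorname{rem}(P-\Psi).$$
So $P-\Psi-g$ has norm at most 1, vanishes at each $z_i$, and vanishes to order $D+1$ at zero. Together with (7), this gives
$$|\Psi(z_i)-\eta z_i|\le2^{-4D^2}\le\eta^5 \tag{8}$$
and, for $0\le z<a$,
$$|\Psi(z)-\eta z|\le\eta z+2^{-4D^2}z+z^{D+1}\le2\eta z. \tag{9}$$
The last step uses $z^D\le2^{-D^2}=\eta^{2-o(1)}$.

*The sets.* We have used $O(D^5)$ gadgets, each adding about $2\beta M$ points or fewer to either set. For large $M$, the blocks of each set thus contain at most $M$ points, with probability tending to one. Add single points to reach $|S|=2M$ and $|S'|=2M+\lceil\eta M\rceil$.

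Place everything in $\mathbb F_2^n$ so that the single points, together with affine bases of the blocks' ambient spaces, are affinely independent. A random XOR constraint then acts independently on each block and each single point. Probabilities of having no survivor therefore multiply.

Since $S$ has at least $M$ single points, $G(K)\le e^{-K}\le\eta^4$. By Lemma 5(a), for each power of two $z\le K$,
$$\ln G'(z)-\ln G(z)\longrightarrow\Psi(z)-\eta z$$
in probability as $M\to\infty$. Also $|G-G'|\le|\ln G-\ln G'|$, because $G,G'\le1$.

Only finitely many powers of two lie in $[\eta^4,K]$. So (8) and (9) show that, for large $M$, some choice of the blocks satisfies the hypotheses of Lemma 3. That lemma gives $\Omega(\varepsilon^{-2}2^D\log(1/\delta))$ runs, as claimed. ∎

**Remark.** The bound persists if the estimator also sees the sampled constraints, provided $n$ is large in terms of $\varepsilon$ and $\delta$. Send the two hard sets into $\mathbb F_2^n$ by a uniformly random affine map, and truncate the runs at a depth that is reached with negligible probability. As $n\to\infty$, the map is injective and the linear parts of all remaining constraints are independent, with probability tending to one. Given constraints with independent linear parts, their compositions with the map are independent uniform affine functions. So the constraints are asymptotically independent of the records.

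## 5 Constraints of Bounded Independence

Theorem 1 uses the algebraic structure of XOR constraints. We now ask what follows from independence alone.

### 5.1 Four-wise independence

**Lemma 8.** *In a 4-wise independent scheme, every set of size $N$ with load $\mu=N2^{-k}\le1$ satisfies*
$$\big|1-\pi_k-(1-\theta)^N\big|=O(\mu^4/N).$$

*Proof.* For $N\le4$ the left side is zero, so assume $N\ge5$.

*Step 1: most sets are nearly unbiased.* Let $u\in\{\pm1\}^N$ have mean $\bar u$, let $4\le s\le N$, and put $v=|\bar u|+\sqrt{s/N}$. On the circle $|\zeta|=r$,
$$\Big|\prod_x(1+u_x\zeta)\Big|\le\exp(N|\bar u|r+Nr^2/2).$$
For $r=s/(Nv)$ the exponent is at most $s$. Now use Cauchy's estimate for the coefficient of $\zeta^s$, and $\binom Ns\ge(N/s)^s$. The average of $\prod_{x\in B}u_x$ over $s$-sets $B$ has absolute value at most $\min\{1,(ev)^s\}\le(ev)^4$.

If the entries of $u$ are 4-wise independent uniform signs, then $\mathbb E\bar u^4\le3/N^2$. The expectation of this average is then $O(s^2/N^2)$ in absolute value.

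Let $\beta_i(B)=\mathbb E(-1)^{\sum_{x\in B}f_i(x)}$. Apply the preceding bound to $u=(-1)^{f_i}$, and to the product of two independent copies of it. The averages of $\beta_i(B)$ and of $\beta_i(B)^2$ over $s$-sets are both $O(s^2/N^2)$ in absolute value.

Put $e_i(A)=\sum_{B\subseteq A,\,|B|\ge5}\beta_i(B)$. All points of $A$ survive $f_i$ with probability $2^{-|A|}(1+e_i(A))$. They survive all $k$ constraints with probability $\theta^{|A|}\lambda(A)$, where $\lambda(A)=\prod_i(1+e_i(A))$. Write $\bar e(A)=\frac1k\sum_i|e_i(A)|$. Averaging over $j$-sets $A$, the triangle and Minkowski inequalities give
$$|\operatorname{avg}e_i(A)|=O(5^j/N^2),\qquad\operatorname{avg}\bar e(A)^2=O(5^j/N^2). \tag{10}$$

*Step 2: a sieve.* Order $S$, and let $A^-$ be $A$ without its least element. The empty set is *good*. A nonempty $A$ is good if $A^-$ is good and $\bar e(A)\le1/k$. It is a *boundary* set if $A^-$ is good but $A$ is not.

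For every $Z\subseteq S$,
$$\Big|\mathbf 1[Z=\emptyset]-\sum_{A\subseteq Z\text{ good}}(-1)^{|A|}\Big|\le\#\{\text{boundary sets }A\subseteq Z\}. \tag{11}$$
To see this for nonempty $Z$, let $x=\min Z$ and pair each $A\subseteq Z\setminus\{x\}$ with $A\cup\{x\}$. The terms cancel unless $A$ is good and $A\cup\{x\}$ is a boundary set.

Since $A$ survives only if $A^-$ does, $-1\le e_i(A)\le1+2e_i(A^-)$. Thus $\bar e(A)\le1+2/k$ for good sets and boundary sets. For these sets, Maclaurin's inequality gives
$$\Big|\lambda(A)-1-\sum_ie_i(A)\Big|\le\sum_{s\ge2}\binom ks\bar e(A)^s\le3\cdot2^k\,\bar e(A)^2. \tag{12}$$

Let $W(A)=k^2\sum_{A'\subseteq A}\bar e(A')^2$. If $A$ is not good, then $W(A)\ge1$ and $W(A)\ge k\bar e(A)$. Take expectations in (11), with $Z$ the set of survivors, and apply (12):
$$\Big|1-\pi_k-\sum_{A\subseteq S}(-\theta)^{|A|}\Big(1+\sum_ie_i(A)\Big)\Big|\le\sum_{A\subseteq S}\theta^{|A|}\big(4W(A)+3\cdot2^k\bar e(A)^2\big).$$

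The quantities $e_i(A)$ and $W(A)$ vanish when $|A|\le4$. By (10), the average of $W$ over $j$-sets is $O(k^26^j/N^2)$. Since $\sum_A(-\theta)^{|A|}=(1-\theta)^N$ and $k^2=O(2^k)$, the total error is
$$O\Big(\frac{2^k}{N^2}\sum_{j\ge5}\frac{(6\mu)^j}{j!}\Big)=O(\mu^4/N).\qquad∎$$

### 5.2 Discrete integration by inversion

Put $c_2=3$, $c_3=5/2$, and $c_t=2$ for $t\ge4$.

**Theorem 3.** *For every $t\ge2$ and every $t$-wise independent scheme, $O(\varepsilon^{-c_t}\log(1/\delta))$ runs give an $(\varepsilon,\delta)$-approximation of $\rho(F)$, for every $F$ and $\rho$.*

*Proof.* Let $a\le1/2$ be a power of two, chosen below, and take $T=\Theta(\varepsilon^{-2}/a)$. With $\theta=2^{-\kappa}$, define
$$g(x)=\frac{\ln(1-\min\{x,1/2\})}{\ln(1-\theta)},$$
and let $\Phi$ be the integer nearest to $g(\widehat\pi_\kappa)$. Since $\Phi=O(2^\kappa)$, Lemma 2 lets us condition on a value of $\kappa$ for which $\mathcal G$ holds.

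The function $g$ is $(2/\theta)$-Lipschitz and maps $1-(1-\theta)^N$ to $N$. So $|g(\widehat\pi_\kappa)-N|\le\xi+b$, where
$$\xi=\frac2\theta|\widehat\pi_\kappa-\pi_\kappa|,\qquad b=\frac2\theta\big|1-\pi_\kappa-(1-\theta)^N\big|.$$
By (2), $\mathbb E\xi=O(\varepsilon N)$. Rounding at most doubles the error, because $N$ is an integer.

For $t\in\{2,3\}$, both $\pi_\kappa$ and $1-(1-\theta)^N$ lie between the same Bonferroni sums of orders $t-1$ and $t$. These sums differ by at most $\mu_\kappa^t$, so $b\le2Na^{t-1}$. Choose $a=\Theta(\varepsilon^{1/(t-1)})$.

For $t\ge4$, Lemma 8 gives $b=O(a^3)$. Choose a constant $a$ for which $b\le1/4$. If $\Phi\ne N$, then $|g(\widehat\pi_\kappa)-N|\ge1/2$, and hence $|\Phi-N|\le4\xi$.

In every case $\mathbb E|\Phi-N|=O(\varepsilon N)$, and Lemma 1 applies. ∎

A standard 4-wise independent constraint is a random XOR of the bits of $\sigma$ and $\sigma^3$, plus a random constant, with the cube computed in $\mathbb F_{2^n}$ [1]. So XOR constraints attain the Monte Carlo rate if they may also involve these $n$ derived bits.

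### 5.3 On the limitations of independence

**Theorem 4.** *For every $t\ge2$, and every $n$ large enough in terms of $\varepsilon$, there is a $t$-wise independent scheme for which every estimator that gives $(\varepsilon,\delta)$-approximations needs $\Omega(\varepsilon^{-c_t}\log(1/\delta))$ runs. This holds even for unit weights.*

*Proof.* For $t\ge4$, use fully random constraints. The depth of an $N$-set is then a fixed function of an exponential variable of rate $N$. Exponential laws whose rates have ratio $1+\Theta(\varepsilon)$ are at squared Hellinger distance $O(\varepsilon^2)$. The last step of Lemma 3 gives the bound. Now let $t\in\{2,3\}$.

*One block.* For $t=3$, a block is a copy of $\mathbb F_2^r$, and a *structured* constraint on it is a random affine function. For $t=2$, a block is a copy of $\mathbb F_2^r\setminus\{0\}$, and a structured constraint is a random linear function. In both cases, structured constraints are $t$-wise independent.

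Suppose $r\ge2$ and $\nu=2^{r-k}\le1/2$. Let $g$ be the probability that no point of the block survives $k$ structured constraints. Let $\tilde g$ be the same probability when one of the constraints is replaced by a fully random one. Both are at least $1/2$. We claim that
$$|g-\tilde g|\ge\nu^t/512. \tag{13}$$

A random $(k-1)\times r$ binary matrix has rank $r-2$ with probability at least $\frac14 2^{-2(k-r+1)}=\nu^2/16$, by the standard count of matrices of given rank. Condition on the $k-1$ common structured constraints.

- For $t=3$, the survivors form the empty set or an affine space of some size $2^d$. Such a space is eliminated with probability $2^{-d-1}$ by a structured constraint, and with probability $2^{-2^d}$ by a fully random one. The difference is always nonnegative and equals $1/16$ at $d=2$. That case has probability at least $(\nu^2/16)(\nu/2)$.
- For $t=2$, the survivors are the $2^d-1$ nonzero vectors of a subspace. The two kinds of constraint act alike when $d\le1$. For $d\ge2$, a structured constraint never eliminates all survivors, while at $d=2$ a fully random one does so with probability $1/8$.

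This proves (13).

*A pair of blocks.* Fix a power of two $z\in[a,K]$ and put $k=m-\log z$. Take two blocks of equal size. On the first, constraint number $k$ is fully random with probability $\gamma$ and structured otherwise. On the second, the same holds for constraint number $k+1$. All other constraints on these blocks are structured.

The set of survivors does not depend on the order of the constraints. So the two blocks have the same probability of having no survivor at every level other than $k$. At level $k$, the probabilities are $(1-\gamma)g+\gamma\tilde g$ and $g$.

Put one block in each of $S$ and $S'$, giving $S'$ the one with the larger probability. By (13), a suitable $\gamma$ multiplies $G'(z)/G(z)$ by any prescribed factor in $[1,1+\nu^t/512]$. The pair does not affect the ratio at any other level.

*The sets.* For each power of two $z\in[a,K]$, use one such pair, with $\nu=\nu_z$ the least power of two satisfying $\nu_z^t\ge1024\eta z$. We have $\nu_z\le1/2$ because $\eta K$ is small. The blocks of each set have total size at most
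$$M\sum_z\nu_z/z=O\big(M(\eta/a^{t-1})^{1/t}\big).$$
This is at most $M$ for a suitable power of two $a=\Theta(\eta^{1/(t-1)})$.

Add further points to reach $|S|=2M$ and $|S'|=2M+\lceil\eta M\rceil$, keeping the two sets disjoint. Let the constraints act independently on different blocks, and fully at random outside the blocks. Mixtures and independent products preserve $t$-wise independence, so this is a $t$-wise independent scheme.

The extra points of $S'$ multiply $G'(z)/G(z)$ by $(1-z/M)^{\lceil\eta M\rceil}$. For large $M$, the inverse of this factor is at most $1+2\eta z$, so the pair assigned to $z$ can cancel it exactly. Then $G=G'$ on $[a,K]$, and $|G(z)-G'(z)|\le2\eta z$ for $z<a$. Finally $G(K)\le e^{-K}\le\eta^4$. Lemma 3 gives $\Omega(\varepsilon^{-2-1/(t-1)}\log(1/\delta))$ runs. ∎

## 6 Conclusion

The queries of WISH suffice for arbitrary precision, with a number of runs that depends only on $\varepsilon$ and $\delta$. With XOR constraints, the worst-case overhead over the Monte Carlo rate is $2^{\sqrt{2\log(1/\varepsilon)}}$, up to a polylogarithmic factor. This is less than 3-wise independence alone can guarantee, and more than any 4-wise independent scheme requires.

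Three questions remain. We have not closed the polylogarithmic gap between Theorems 1 and 2, nor optimized the number of variables in the hard instances. Also, the hard schemes of Theorem 4 for $t\le3$ use different distributions for different constraints. We do not know whether the exponents $3$ and $5/2$ remain necessary for identically distributed constraints.
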